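# Complexity of open-loop solutions of analytic and linear-quadratic differential games

Claude

*Autonomous unpublished manuscript*

The paper bounds the work needed to solve open-loop differential games globally, with accuracy $\varepsilon$, in a fixed state dimension $n$. For three fixed linear-quadratic games with bounded controls, approximate Nash, min-max and two-leader Stackelberg decision problems are proved complete for nondeterministic exponential time. For analytic games with one leader, whose followers have control-affine dynamics, strongly convex control costs and uniformly interior best responses, an algorithm requiring $\exp(O(\log^{n+1}(1/\varepsilon)))$ operations is given. Under the exponential time hypothesis the exponent $n+1$ cannot be lowered below $n-1$.

## 1. Introduction

An $N$-person differential game on the interval $[0,1]$ is given by a state equation

$$\dot x=f(x,u_1,\dots,u_N,t),\qquad x(0)=x_0\in R^n,\tag{1}$$

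and by cost functionals

$$J_i=\int_0^1L_i(x,u_1,\dots,u_N,t)\,dt+K_i(x(1)).\tag{2}$$

All controls in this paper are open-loop: $u_i$ is a measurable function of time with values in a cube with integer vertices. Writing $u_{-i}$ for the controls of the other players, define the *regret* of player $i$ as

$$J_i(u)-\inf_{\tilde u_i}J_i(\tilde u_i,u_{-i}).$$

The point $u$ is a Nash equilibrium if all regrets vanish [18], and an $\varepsilon$-equilibrium if none exceeds $\varepsilon$. The min-max value of player 1 is $\inf_{u_1}\sup_{u_{-1}}J_1$.

In the Stackelberg problem the leaders announce their controls $u$, and the followers answer with a Nash equilibrium $v$ of the remaining game. If this response is unique, $v=Tu$, a Stackelberg solution is a Nash equilibrium of the leaders' game with the costs $\bar J_j(u)=J_j(u,Tu)$ [16]. For a single leader, numbered 0, one can dispense with uniqueness by putting

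$$V=\inf\{J_0(u,v): v\text{ is a Nash response to }u\},\qquad\inf\emptyset=+\infty .\tag{3}$$

Most numerical methods for these problems solve the necessary conditions. Holt and Mukundan [7] did so by alternate forward and backward integrations. Tołwiński [19] safeguarded their procedure by descent on the squared residual. For a class containing the linear-quadratic games he stated that his algorithm either finds an interior point satisfying the conditions or shows that there is none. He also singled out the general Stackelberg problem as much harder. The Newton-type methods now in use are local [5, 10], and global convergence has been obtained with additional structure, such as a potential [12]. If a follower's problem is not convex, replacing it by its necessary conditions can give a wrong answer [11]. Optimality conditions for that case are given in [21].

For one player and fixed dimensions, dynamic programming gives the global optimum in $\varepsilon^{-O(1)}$ operations. The same holds for the closed-loop value of a zero-sum game [17]. We ask how much work is needed for open-loop solutions, which are usually regarded as the easier ones.

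Our main result (Theorems 2 and 3) concerns time-invariant linear-quadratic games with bounded controls. The game is fixed, and only $x_0$ and $\varepsilon$ vary. We construct one game for each of the following problems:

- to distinguish the existence of a Nash equilibrium from the absence of $\varepsilon$-equilibria;
- to do the same for the Stackelberg problem with two leaders and one follower;
- to compare the min-max value with zero, with accuracy $\varepsilon$.

Each problem is complete for NE, the class of languages accepted nondeterministically in time $2^{O(\ell)}$ on words of length $\ell$. In the Stackelberg game all costs are convex and the response is unique. The other two games have indefinite costs. It follows unconditionally that no method has cost polynomial in $\log(1/\varepsilon)$. A method with cost polynomial in $1/\varepsilon$ exists if and only if NE equals its deterministic counterpart E. The solutions involved touch the control bounds, a case not considered in [19].

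On the positive side, Theorem 1 solves problem (3) in quasi-polynomial time, up to errors $\varepsilon$ in the leader's cost and in the followers' regrets. It assumes analytic data, dynamics affine and running cost strongly convex in each follower's own control, and best responses that stay away from the bounds. The functionals need not be convex, and the responses need not be unique. Theorem 4 shows, under the exponential time hypothesis, that this bound is nearly the best possible for the class.

The closest hardness results known to us are of a different kind. Carvalho et al. [4] prove $\Sigma_2^p$-hardness for static games between leaders, with a growing number of variables. Papadimitriou and Tsitsiklis [14] relate the dependence on $1/\varepsilon$ to discrete complexity classes for a stochastic team problem. Exact reachability is undecidable for systems with piecewise constant derivatives [1], and for hybrid automata even in bounded time [3].

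We borrow the simulation of machines by piecewise constant velocities from [1, 3], and the description of modes by linear inequalities from [2]. That a player's inability to observe the state raises complexity is known from discrete games [15]. The count behind Theorem 1 is the classical entropy estimate for analytic functions [9].

## 2. Step controls and necessary conditions

In this section all trajectories lie in a fixed cube, and the data are bounded and Lipschitz near it. Constants in $O(\cdot)$ depend only on the dimensions and on the bounds assumed for the data.

### (A) Approximation by step controls

Let $h$ be a negative power of 2, and let $m$ be the total dimension of the controls considered. An *$h$-step control* takes values in $hZ^m$ and is constant on consecutive intervals of length $\tau=h^{m+3}$. A *shuffle* is a measure-preserving bijection $\varphi$ of $[0,1]$, modulo null sets, which maps every block $[jh,(j+1)h]$ onto itself.

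**LEMMA 1.** (i) For every shuffle, $J_i(u\circ\varphi)=J_i(u)+O(h)$. Moreover, $J_i$ is Lipschitz in the $L_2$ norm.

(ii) For every $u$ there are a shuffle $\varphi$ and an $h$-step control $\hat u$ with $\|u\circ\varphi-\hat u\|_2=O(h)$. The costs and regrets at $\hat u$ differ from those at $u$ by $O(h)$.

*Proof.* Regard the running costs as additional states. The increment of the state over a block is $\int f(x(jh),u(t),jh)\,dt+O(h^2)$. For given $x(jh)$ this integral is unchanged by a shuffle. Both parts of (i) now follow from Gronwall's inequality.

For (ii), round the values of $u$ to $hZ^m$. In each block, shuffle the $O(h^{-m})$ level sets onto intervals. Moving the $O(h^{-m-1})$ end points to multiples of $\tau$ changes the control on a set of measure $O(h^2)$. This gives $\hat u$. The assertion about regrets follows from (i), because $u_i\mapsto u_i\circ\varphi$ is a bijection of the controls of player $i$. ∎

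### (B) Necessary conditions for a best response

Consider a follower $i$, and fix the controls $\omega$ of all other players. Let $f$ be affine and $L_i$ uniformly strongly convex in $v_i$. Let the first derivatives of the data with respect to $(x,v)$ be Lipschitz. Then the Hamiltonian $H_i=L_i+p'f$ has a unique minimizer $\alpha_i(x,p,\omega,t)$ in the control cube, and $\alpha_i$ is Lipschitz on bounded sets. For $\pi\in R^n$ consider the initial value problem

$$\dot X=f,\quad \dot P'=-\partial H_i/\partial x,\quad v_i=\alpha_i(X,P,\omega,t),\quad X(0)=x_0,\quad P(0)=\pi .\tag{4}$$

Its solution exists on $[0,1]$, since $X$ is an admissible trajectory and $P$ satisfies a linear equation with bounded coefficients. Denote by $W_i(\pi)$ the cost to player $i$ of the resulting control.

**LEMMA 2.** There is a cube $\Pi$, independent of $\omega$, such that every best response is generated by (4) with some $\pi\in\Pi$. Consequently

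$$\min_{v_i}J_i=\min_{\pi\in\Pi}W_i(\pi).\tag{5}$$

*Proof.* A best response exists, because the dynamics are affine and the running cost is convex in $v_i$. It satisfies the minimum principle, and its co-state is uniformly bounded by Gronwall's inequality. Hence it solves (4) with $\pi=p(0)$ in a fixed cube. Conversely, every $\pi$ generates an admissible control. ∎

## 3. Numerical algorithms

We begin with problem (3). A simple instance of the phenomenon found in [11] shows why one extremal for each follower is not enough.

**Example.** Let $\dot x=u+v$, $x(0)=0$, $|u|\le1$, $|v|\le4$, and

$$J_0=x(1)^2,\qquad J_1=\tfrac12\int_0^1v^2dt+(x(1)^2-1)^2-\tfrac12x(1)^2 .$$

The pair $u=v=0$ satisfies the follower's necessary conditions and gives $J_0=0$. The follower, however, chooses $\xi=x(1)$ so as to minimize $(\xi^2-1)^2-\xi\int u\,dt$. Every global minimizer has $|\xi|\ge1$, so $V\ge1$.

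By (5), the whole family of extremals has to be examined. The algorithm below follows only $O(\log^n(1/\varepsilon))$ of them and recovers the others by interpolation. The followers' control cubes are $[-R,R]^{m_i}$.

**Algorithm**

*Step 1.* Choose $h=2^{-D}\in(\varepsilon^2/2,\varepsilon^2]$ with $D$ an integer, and put $\tau=h^{m+3}$. Divide $\Pi$ into small cubes, of a size independent of $\varepsilon$. In each cube take as nodes its centre and the tensor grid of $D^n$ Chebyshev points.

*Step 2.* Form the system consisting of (1), the running costs, and one copy of (4), with its running cost, for each follower and each node. A *record* is a state of this system rounded to multiples of $\tau^2$, together with a set of marked pairs (follower, cube). Store the initial record, with no marks.

*Step 3.* For $t=0,\tau,\dots,1-\tau$, for each record stored at time $t$, and for each admissible value of $(u,v)$ in $hZ^m$, make one Euler step and round the result. Mark a pair if the computed value of $\alpha_i$ for the centre of its cube lies outside $[-R+\frac12,R-\frac12]^{m_i}$. Marks are never removed. Store each distinct new record once, with one control leading to it.

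*Step 4.* From each final record estimate the costs and the values of $W_i$ at the nodes. Interpolate $W_i$ on the unmarked cubes, and minimize over a grid of mesh $h$ in these cubes. Subtract this minimum from the estimate of $J_i$ to estimate the regret.

*Step 5.* Discard the records in which some follower's estimated regret exceeds $\varepsilon/2$. If none remains, report that no control of the leader has a Nash response. Otherwise return the control of the remaining record with the least estimate of $J_0$.

We use the following hypotheses, with given constants $R$ and $M$.

**(H1)** All trajectories lie in $[-R,R]^n$. The real functions $f,L_i,K_i$ extend holomorphically in $(x,v)$ to the complex 1-neighbourhood of the cube $|x|_\infty,|v|_\infty\le R$. There they are bounded by $M$ and $M$-Lipschitz in $(u,t)$.

**(H2)** For each follower, $f$ is affine in $v_i$, and $\partial^2L_i/\partial v_i^2\ge I/M$ at the real points of this neighbourhood.

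**(H3)** Against any controls of the other players, each follower has a best response with values in $[-R+1,R-1]^{m_i}$.

**THEOREM 1.** Let (H1)–(H3) hold, and let $\varepsilon$ and the cubes of Step 1 be sufficiently small. The algorithm uses $\exp(O(\log^{n+1}(1/\varepsilon)))$ operations and evaluations of the data to $O(\log(1/\varepsilon))$ digits. Either it correctly reports that no Nash response exists, or it returns a pair $(u,v)$ at which every follower's regret is at most $\varepsilon$ and

$$J_0(u,v)\le V+\varepsilon .$$

In a two-person zero-sum game $V$ is the min-max value and $|J_0(u,v)-V|\le\varepsilon$. All constants depend only on $R$, $M$ and the dimensions.

*Proof.* Cauchy's estimates give the regularity required in Section 2. Fix an $h$-step control. The copies of (4) do not interact, so each is computed with error $O(\tau)$, however many copies there are. It suffices to evaluate their right-hand sides with error $\tau$, which takes $\tau^{-O(1)}$ operations by differencing and grid search.

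Let $\pi^*$ generate a best response as in (H3). If the cubes are small enough, the control generated by the centre of the cube containing $\pi^*$ differs from this response by at most $1/4$. That cube therefore remains unmarked. Thus the minimum in (5) is attained on an unmarked cube.

Consider any unmarked cube. Along the extremal of its centre, $\alpha_i$ stays at distance at least $1/4$ from the control bounds, and so solves $\partial H_i/\partial v_i=0$. By (H1), (H2) and the implicit function theorem, $\alpha_i$ extends holomorphically in $(x,p)$ to a ball of fixed radius about each point of this extremal. At real points the extension is still the minimizer, by convexity. Gronwall's inequality then shows that $W_i$ is holomorphic and uniformly bounded on a polydisc of fixed radius about the centre. Take the half-side of the cubes to be less than a third of that radius.

For such functions, Chebyshev interpolation with $D$ nodes in one variable has error $O(4^{-D})$, and the interpolation operator has norm $O(\log D)$ [20, Chs. 8, 15]. Applying this to each variable in turn, we find that Step 4 recovers $W_i$ on every unmarked cube with error $O(hD^n)$. As $W_i$ is Lipschitz, all costs and followers' regrets are estimated with error at most $\varepsilon/10$. This holds for every step control leading to the given record.

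In particular, the returned regrets are at most $\varepsilon$. If $V<\infty$, Lemma 1 provides a step control with followers' regrets $O(h)$ and $J_0\le V+O(h)$. Its record is stored and survives Step 5, so the returned pair has $J_0\le V+\varepsilon$. In the zero-sum case the bound on the regret also gives $J_0(u,v)\ge\max_{\tilde v}J_0(u,\tilde v)-\varepsilon\ge V-\varepsilon$.

Finally, a record has $O(1)$ marks and $O(D^n)$ coordinates, each taking $2^{O(D)}$ values. There are thus $2^{O(D^{n+1})}$ records, and the work per record is $2^{O(D)}$. ∎

Consider now *linear-quadratic games*. By this we mean that $f$ is affine, the $L_i$ are polynomials of degree at most two, all coefficients are rational constants, $K_i=0$, and the controls lie in unit cubes $[0,1]^{m_i}$. We call such a game *convex* if each $L_i$ is jointly convex in all its variables and strictly convex in $u_i$.

When there are followers, we assume that the map $F(u,v)=(\nabla_{v_i}J_i)_i$ is strongly monotone in $v\in L_2$. Then $Tu$ is the unique solution of the corresponding variational inequality, and $T$ is Lipschitz.

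The game is fixed. The input consists of $\varepsilon=2^{-k}$ and of $x_0\in[-1,1]^n$ written with $k$ binary places. Its length is proportional to $k$. We consider three problems.

**(N)** Answer *yes* if a Nash equilibrium exists, and *no* if there is no $\varepsilon$-equilibrium.

**(S)** Do the same for the leaders' game with the costs $\bar J_j$.

**(M)** Answer *yes* if the min-max value of player 1 is at most 0, and *no* if it is at least $\varepsilon$.

In the intermediate cases either answer is allowed.

**THEOREM 2.** For every linear-quadratic game, with strongly monotone followers in the case of (S), these problems are solved by nondeterministic algorithms in time $\varepsilon^{-O(1)}$.

*Proof.* We treat (S) first. Problem (N) is the case without followers.

A shuffle changes the primitives of the controls by $O(h)$, and hence changes the state and the followers' co-states by $O(h)$. These functions are Lipschitz in time, so $F(u\circ\varphi,v\circ\varphi)=F(u,v)\circ\varphi+O(h)$. Strong monotonicity gives

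$$\|T(u\circ\varphi)-(Tu)\circ\varphi\|_2=O(h).$$

Lemma 1 therefore holds for the costs $\bar J_j$.

Let $\hat u$ be an $h$-step control. We show how to compute $\inf_{u_j}\bar J_j(u_j,\hat u_{-j})$ with error $O(h)$. Apply Lemma 1 to $u_j$ alone, with $\tau$ in place of $h$. The corresponding shuffles leave $\hat u_{-j}$ unchanged, so it suffices to minimize over $\tau$-step controls.

Let $p$ collect the followers' co-states, for which $p(1)=0$. Then $F(u,v)(t)$ is the sum of $Sv(t)$, where $S$ is a constant matrix, and an affine function of $(x(t),p(t),u(t))$. The latter term is compact as a function of $v$. Testing monotonicity on rapidly oscillating functions shows that $S+S'$ is positive definite. The pointwise variational inequality thus has a unique solution $v=\alpha(x,p,u)$, which is Lipschitz and piecewise affine.

Substitute $\alpha$ into the state and co-state equations. Integrate them forward from any $p(0)$ in a fixed cube containing all true initial co-states. The resulting $p$ differs from the true co-state of $(u,v)$ by a solution of a homogeneous linear equation, hence by $O(|p(1)|)$. Thus $\|v-Tu\|_2=O(|p(1)|)$, and for a sufficiently large constant $\Lambda$

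$$\bar J_j(u)=\min_{p(0)}\{J_j(u,v)+\Lambda|p(1)|\}.$$

Minimizing this over $u_j$ is a control problem of fixed dimension with Lipschitz data. The enumeration of rounded Euler states in Step 3, started from a grid of values $p(0)$, solves it in time $h^{-O(1)}$. The number $\bar J_j(\hat u)$ is found in the same way.

Now let $h$ be a small constant multiple of $\varepsilon$. Guess $\hat u$, compute its regrets with error $\varepsilon/4$, and accept if the results are at most $\varepsilon/2$. An accepted guess is an $\varepsilon$-equilibrium. If an exact equilibrium exists, some guess is accepted by Lemma 1.

For (M), guess only $\hat u_1$, compute $\sup_{u_{-1}}J_1$ in the same way, and apply the same threshold. By Lemma 1, shuffling and rounding $u_1$ changes this supremum by $O(h)$. ∎

Trying all guesses gives a deterministic method with $\exp(\varepsilon^{-O(1)})$ operations.

## 4. Lower bounds

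### (A) Linear-quadratic games

**THEOREM 3.** There exist a two-person game $\Gamma_N$, a two-person zero-sum game $\Gamma_M$, and a convex game $\Gamma_S$ with two leaders and one strongly monotone follower, all linear-quadratic, with the following property. Every language in NE reduces to (N) for $\Gamma_N$, to (M) for $\Gamma_M$, and to (S) for $\Gamma_S$. The reductions take polynomial time and increase the length at most linearly.

*Proof.* Player 1 will write a truth assignment into a scalar trajectory. Player 2 will be rewarded for exhibiting a clause which it falsifies.

*1. A counter machine.* Fix a language in NE to which all others reduce in the stated way. One may take the triples consisting of a nondeterministic machine, a word and a binary time bound within which the machine accepts the word.

The Cook–Levin construction [13] assigns to a word $X$ of length $\ell$ a formula $\Phi$ in $2^{O(\ell)}$ variables $\beta_0,\beta_1,\ldots\in\{-1,1\}$. Each clause contains three distinct variables, and $\Phi$ is satisfiable exactly when $X$ is in the language. Whether a clause in these variables belongs to $\Phi$ can be decided in space $O(\ell)$.

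A *counter machine* is a finite directed graph with a starting vertex $s_0$. An edge $e$ adds a vector $\Delta_e$, with entries in $\{-1,0,1\}$, to a vector of integer counters. It may test whether a counter is zero, or whether it is at least one, and then $\Delta_e=0$. Alternatively it may *read* a sign $\gamma_e=\pm1$, which is a label of the edge. For all other edges put $\gamma_e=0$. A *run* is a path from $s_0$ which passes all its counter tests. Steps are numbered from 0.

Our machine starts with the binary number $1X$ in a counter. It waits in loops, counting its steps, and may choose three steps $i_1<i_2<i_3$ at which to read. It keeps these numbers in counters and the signs in its current vertex. It then checks whether $\Phi$ contains the clause falsified by giving these signs to $\beta_{i_1},\beta_{i_2},\beta_{i_3}$. If so, it enters an accepting loop, and otherwise it halts. For indices of variables of $\Phi$ the check takes $2^{O(\ell)}$ steps, the two halves of a tape of length $O(\ell)$ being stored as integers [6]. The graph does not depend on $X$.

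Replace every edge by a path of three edges, of which the middle one inherits the action and the other two are idle. The graph now has no loops and at most one edge between any two vertices. The former step $i$ has become step $3i+1$. Let $e_*$ be the middle edge of the accepting loop. Then:

(a) A run reaching an end point of $e_*$ reads three signs which falsify a clause of $\Phi$. The sign of $\beta_i$ is read at step $3i+1$.

(b) For each clause there is such a run, which enters the accepting loop within $2^{O(\ell)}$ steps and stays there.

(c) There is an infinite run which never reads and never accepts.

*2. The state equation.* Player 1 has a scalar control $w$. Player 2 has a control $u_e$ for each edge, and we write $u_*=u_{e_*}$. The state consists of a number $q_s$ for each vertex, a vector $c$, and scalars $y,\delta,\rho$:

$$\dot q=\sum_{e=(s,s')}u_e(\mathbf 1_{s'}-\mathbf 1_s),\qquad \dot c=\sum_eu_e\Delta_e,\qquad \dot y=2w-1,\qquad\dot\delta=\dot\rho=0.\tag{6}$$

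Here $\mathbf 1_s$ is a coordinate vector. To $X$ we assign the input

$$\delta=2^{-b(\ell+1)},\quad\rho=\delta^{15},\quad\varepsilon=\rho/8,\quad q(0)=\delta\mathbf 1_{s_0},\quad y(0)=0,$$

with $c(0)$ equal to $\delta$ times the initial counters. It has length $O(\ell)$. The integer constant $b$ is so large that $|c(0)|_\infty\le1$, that the runs in (b) accept within $1/(10\delta)$ steps, and that $\delta$ is small enough for the estimates below. To *execute* a run means to let $u$ be the coordinate vector of its $j$-th edge on $[j\delta,(j+1)\delta)$.

The *guards* of an edge $e=(s,s')$ are the following affine inequalities $g(x)\le0$:

- $\pm q_r\le0$ for each vertex $r\ne s,s'$;
- $\pm c_j\le0$ if $e$ tests that counter $j$ is zero;
- $\delta-c_j\le0$ if $e$ tests that it is at least one;
- $-\gamma_ey-\delta/2\le0$ if $e$ reads.

Let the integer $B$ bound the number of edges and all $|g|$ along all trajectories starting in $[-1,1]^n$. Let $a_j(x,u)$ run through the affine functions

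$$\pm\frac1{2B}\Big(\sum_eu_e-1\Big),\qquad \frac{g(x)-B(1-u_e)}{2B}\quad(g\text{ a guard of }e).$$

Thus $|a_j|\le1$. With $a^+=\max(a,0)$, define the *defect*

$$d=\sum_e\min(u_e,1-u_e)+\sum_ja_j^+ .\tag{7}$$

It vanishes exactly when $u$ is the coordinate vector of an edge whose guards hold.

*3. The costs.* In $\Gamma_N$ and $\Gamma_M$ player 2 has additional controls $\sigma_j\in[0,1]$, and

$$L_2=\sum_eu_e(1-u_e)+\sum_j(a_j+\sigma_j)^2-\rho u_* .\tag{8}$$

In $\Gamma_M$ put $L_1=-L_2$. In $\Gamma_N$ put $L_1=y\sum_e\gamma_eu_e$.

In $\Gamma_S$ players 1 and 2 are the leaders. The follower has one control $v[\psi]$ for each of the affine functions $\psi=a_j,\ 2u_e-1,\ u_*+\rho-1,\ u_e,\ w$. His running cost is $\sum_\psi(v[\psi]-\psi)^2$. He does not affect the state, so his gradient is strongly monotone. Since all $\psi\le1$, his response is $v[\psi]=\psi^+$. The leaders have

$$L_2=\sum_e\big(u_e-v[2u_e-1]\big)+\sum_jv[a_j]-v[u_*+\rho-1]+\sum_e(u_e-v[u_e])^2,$$

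$$L_1=-\sum_{j\in\mathcal R}v[a_j]+(w-v[w])^2,$$

where $\mathcal R$ indexes the guards involving $y$. This game is convex. After the response the leaders' running costs become

$$\bar L_2=d-(u_*+\rho-1)^+,\qquad \bar L_1=-\sum_{j\in\mathcal R}a_j^+ .\tag{9}$$

The cost of player 2 has two properties in all three games.

(P1) If $d\equiv0$, it equals $-\rho\int u_*dt$, provided that $\sigma_j=-a_j$ is used in (8).

(P2) If it is negative, then $\int d\,dt\le\delta^7$, and at some instant both $d\le\delta^7$ and $u_*>1/2$.

Property (P1) is immediate, and so is (P2) for (9). In (8), let $Q$ denote the two sums together. Then $d^2=O(Q)$. A negative cost gives $\int Q\,dt<\rho$, hence $\int d\,dt=O(\sqrt\rho)$. It also gives an instant at which $u_*(1-u_*)\le Q<\rho u_*$. At that instant $u_*>1-\rho$ and $d=O(\sqrt\rho)$. This proves (P2).

*4. A negative cost requires an accepting run.* Put $t_i=(3i+\frac32)\delta$. Suppose that the cost of player 2 is negative. We claim that there is a clause of $\Phi$ such that, for each of its variables $\beta_i$ with falsifying sign $\gamma$,

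$$\gamma\,y(t_i)>-\delta .\tag{10}$$

Let $\bar e(t)$ be the first edge with the largest $u_e(t)$, and let $\bar u(t)$ be its coordinate vector. Then $|u-\bar u|=O(d)$. Indeed, rounding all $u_e$ to integers changes $u$ by at most $d$ and gives a vector whose sum is within $(2B+1)d$ of 1. For small $d$ this vector is $\bar u$, and for larger $d$ the estimate is trivial. By (7), the guards of $\bar e(t)$ are violated by at most $O(d)$. The trajectory $(\bar q,\bar c,y)$ of $(w,\bar u)$ differs from the actual one by $O(\delta^7)$.

Put $\kappa=\delta^3$, and call an instant *good* if $d\le\kappa$. The other instants have total measure at most $\delta^4$, so every instant is within $\kappa$ of a good one. At good instants the guards of $\bar e$ hold on the barred trajectory up to $O(\kappa)$. Since $\sum_r\bar q_r=\delta$ and each $\bar q_r$ is 1-Lipschitz, we obtain:

(F1) At a good instant, every vertex with $\bar q_r\ge\delta/5$ is an end point of $\bar e$.

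(F2) Whenever some $\bar q_r$ equals $\delta/2$, there is an edge at $r$ whose end points both carry $\delta/2+O(\kappa)$, while all other vertices carry $O(\kappa)$.

In the latter case we speak of a *crossing* of that edge. The constants in (F2) are the same for all crossings.

Let $\theta$ be a crossing of $e=(s,s')$. Let $\theta'$ be the first instant after $\theta+\delta/4$ at which $\bar q_{s'}=\delta/2$, if there is one. Until time $\theta+\delta/4$ both $\bar q_s$ and $\bar q_{s'}$ exceed $\delta/5$. By (F1), $\bar e=e$ at the good instants of this interval, so that $\bar q_{s'}>\delta/2$ at its end. Consequently $\bar q_{s'}\ge\delta/5$ on $[\theta,\theta']$, or on $[\theta,1]$ if $\theta'$ does not exist.

Suppose that $\theta'$ exists. It is a crossing of an edge $e'$ at $s'$. At the good instants of $[\theta,\theta']$ only edges at $s'$ are used. Let $m_r$ be the measure of those good instants at which $\bar e$ joins $s'$ and $r$. There is at most one such edge, so

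$$\bar q_r(\theta')-\bar q_r(\theta)=\pm m_r+O(\kappa),\tag{11}$$

with the plus sign if the edge leaves $s'$. As $m_s\ge\delta/4-\kappa$, we have $e'\ne e$. Comparison of (11) with (F2) now shows that $e'$ leaves $s'$. It also shows that each of $e,e'$ is used for a time $\delta/2+O(\kappa)$, and every other edge for a time $O(\kappa)$. Therefore

$$\theta'-\theta=\delta+O(\kappa),\qquad \bar c(\theta')-\bar c(\theta)=\tfrac\delta2(\Delta_e+\Delta_{e'})+O(\kappa).\tag{12}$$

The same argument applies from time 0 to the first instant at which $\bar q_{s_0}=\delta/2$, with the incoming edge absent.

We thus obtain a path $e_0,e_1,\dots$ from $s_0$, with crossings $\theta_0,\theta_1,\dots$. At every instant some vertex of this path carries at least $\delta/5$. The instant given by (P2) is good and has $\bar e=e_*$. By (F1), the path reaches an end point of $e_*$.

There are $O(1/\delta)$ crossings. Let $c^{(j)}$ be the integer counters before step $j$ of the path. Summing (12) gives

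$$\theta_j=(j+\tfrac12)\delta+O(\delta^2),\qquad \bar c(\theta_j)=\delta\big(c^{(j)}+\tfrac12\Delta_{e_j}\big)+O(\delta^2).$$

At a good instant within $\kappa$ of $\theta_j$ we have $\bar e=e_j$, so the guards of $e_j$ hold at $\theta_j$ up to $O(\kappa)$. A testing edge has $\Delta_{e_j}=0$, and $c^{(j)}$ is an integer vector. Hence every counter test is passed exactly, and the path is a run. By (a) it reads a falsified clause. Its reading guards give $\gamma y(t_i)\ge-\delta/2-O(\delta^2)$, which proves (10).

*5. A negative cost lets player 1 improve.* Keep the assumption of part 4. Let $G$ be the set of good instants at which $\bar e$ reads. The interval of length $\delta/4$ after the crossing of a reading edge shows that $G$ has measure at least $\delta/5$.

Put $\lambda_s=-\gamma_e$ at both end points of each reading edge $e$, and $\lambda_s=0$ elsewhere. Because of the subdivision this is well defined, $\lambda_{s_0}=0$, and $\lambda$ changes by at most 1 along an edge. Hence $\hat y=\sum_s\lambda_s\bar q_s$ is 1-Lipschitz and vanishes at 0. It is therefore the trajectory of an admissible control $\hat w$. On $G$ we have

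$$\gamma_{\bar e}\,\hat y=-\delta+O(\kappa),\qquad \gamma_{\bar e}\,y\ge-\delta/2-O(\kappa).$$

In $\Gamma_N$, replacing $w$ by $\hat w$ lowers $J_1$ by

$$\int_G\gamma_{\bar e}(y-\hat y)\,dt+O(\kappa)\ge\delta^2/15-O(\kappa).$$

In $\Gamma_S$ the cost of player 1 is at least $-\delta^7$ before this replacement. After it, at each instant of $G$ some $a_j$ with $j\in\mathcal R$ is at least $\delta/(6B)$, so the cost is at most $-\delta^2/(30B)$. In both games player 1 gains more than $\varepsilon$.

*6. Correctness of the reduction.* Let $\beta$ satisfy $\Phi$. Player 1 can make $y(t_i)=\beta_i\delta$ for all variables. Then (10) holds for no clause, so player 2 cannot obtain a negative cost. In $\Gamma_M$ the min-max value is therefore at most 0. In $\Gamma_N$ and $\Gamma_S$, let player 2 execute the run (c). His cost is 0 by (P1), which is optimal. The cost of player 1 is then 0 for every $w$. This is an exact equilibrium.

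Conversely, given any $w$, define an assignment $\beta(w)$ by $\beta_i=1$ if $y(t_i)\ge0$, and $\beta_i=-1$ otherwise. Suppose that it falsifies a clause, and let player 2 execute the corresponding run (b). The instant $t_i$ is the midpoint of step $3i+1$ and $|\dot y|\le1$, so the reading guards hold throughout their steps. Thus $d\equiv0$, and $\int u_*dt\ge0.3-\delta\ge1/4$. By (P1), player 2 can obtain a cost of at most $-\rho/4=-2\varepsilon$.

If $\Phi$ is unsatisfiable this applies to every $w$, and the min-max value of $\Gamma_M$ is at least $2\varepsilon$.

Finally, consider an $\varepsilon$-equilibrium of $\Gamma_N$, or of the leaders' game in $\Gamma_S$. If $\beta(w)$ falsified a clause, the cost of player 2 would be at most $-\varepsilon$. By part 5 the regret of player 1 would then exceed $\varepsilon$. So $\beta(w)$ satisfies $\Phi$ at every $\varepsilon$-equilibrium, and there is none if $\Phi$ is unsatisfiable. ∎

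**COROLLARY.** For each of the three problems of Theorem 3:

(i) There is $c>0$ such that no deterministic algorithm solves it in $O(\varepsilon^{-c})$ steps.

(ii) It can be solved deterministically in $\varepsilon^{-O(1)}$ steps if and only if E = NE.

Moreover, unless E = NE, no deterministic algorithm finds an $\varepsilon$-equilibrium of $\Gamma_N$, or of the leaders' game in $\Gamma_S$, as a rational step function in $\varepsilon^{-O(1)}$ steps. This remains true if it is only required to work when an exact equilibrium exists.

*Proof.* By the time hierarchy theorem [13], some language in E is not decidable in time $O(2^\ell)$. Its reduction has $1/\varepsilon=2^{O(\ell)}$, which gives (i). Assertion (ii) follows from Theorems 2 and 3. For the last assertion, run the algorithm up to its time bound, compute $\beta(w)$ from the output, and test it against $\Phi$. By part 6 this decides satisfiability in time $2^{O(\ell)}$. ∎

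The game $\Gamma_M$ also shows that (H2) and (H3) cannot both be dropped from Theorem 1. A quasi-polynomial method for it would decide every language in NE in time $2^{\ell^{O(1)}}$, which would imply EXP = NEXP.

### (B) Analytic games

Here the game varies within a class with fixed bounds. We use the exponential time hypothesis. By the sparsification lemma [8], it implies that satisfiability of formulas with $k$ variables and $k'$ clauses of three literals cannot be decided in time $2^{o(k+k')}$.

**THEOREM 4.** Assume the exponential time hypothesis, and let $n\ge2$. There are $R$ and $M$ with the following property. Consider the two-person zero-sum games satisfying (H1)–(H3), with $n$ states, $n-1$ controls per player and rational polynomial data. No algorithm computes $V$ with error $\varepsilon$ for all of them in time $\exp(o(\log^{n-1}(1/\varepsilon)))$ times a polynomial in the length of the input.

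*Proof.* Put $m=n-1$. Given a formula, let $D$ be the least integer with $D^m\ge2k+k'$. Let $\phi_\nu$ be the tensor Lagrange polynomials for the nodes $\nu\in\{1/D,\dots,1\}^m$, and put

$$\Omega(s)=\prod_{j=1}^D(s-j/D),\qquad\chi(s)=(s-1)(s-2)(s-3).$$

Apart from the root of $\Omega$ nearest to a real $s$, the $j$-th nearest is at distance at least $j/(2D)$. Also $(D-1)!/(2D)^{D-1}\ge2^{-O(D)}$. Hence the coefficients of $\phi_\nu$ are bounded by $2^{O(D)}$, and

$$|\Omega(s)|\ge2^{-O(D)}\min_j|s-j/D|.\tag{13}$$

Assign to the nodes the following affine forms $A_\nu(Y)$, $Y\in R^k$:

- $1+Y_j$ and $1+2Y_j$ for each variable;
- the sum of the three literals, written $Y_j$ or $1-Y_j$, for each clause;
- the constant 1 for each remaining node.

A satisfying assignment $Y\in\{0,1\}^k$ puts all forms in $\{1,2,3\}$. Conversely, let all forms be within $1/10$ of this set. Then each $Y_j$ is within $1/20$ of 0 or 1, and rounding gives a satisfying assignment.

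Choose distinct nodes $\nu_1,\dots,\nu_k$, and put $\Psi_j=k\phi_{\nu_j}$. The state is $(z,y)\in R^m\times R$ and starts at 0. The controls are $u\in[0,1]^m$ and $v\in[-4,4]^m$. Let

$$\dot z=v,\qquad\dot y=\lambda(mD+1)\,t^{mD}\sum_\nu\phi_\nu(z/t)A_\nu(\Psi(u)),$$

$$J_0=-J_1=\tfrac12|z(1)|^2-\tfrac12\int_0^1|v|^2dt+\mu\,\Theta(z(1),y(1)),$$

$$\Theta(z,y)=\chi(y/\lambda)^2-\Lambda\sum_{l=1}^m\Omega(z_l)^2 .$$

These data are polynomials. Write

$$\zeta=z(1),\qquad Y=\int_0^1(mD+1)t^{mD}\Psi(u)\,dt,\qquad A(\zeta,Y)=\sum_\nu\phi_\nu(\zeta)A_\nu(Y).$$

Then $J_0=-\frac12\|v-\zeta\|_2^2+\mu\Theta$, and the constant control $v\equiv\zeta$ gives $y(1)=\lambda A(\zeta,Y)$. The leader can produce any $Y\in\{0,1\}^k$ by dividing his time among $\nu_1,\dots,\nu_k$ and one further node.

The constants are powers of 2 of size $2^{\pm O(D)}$, chosen in the following order.

- Take $\lambda$ so that the right-hand side for $y$ is bounded by 1 and 1-Lipschitz on the domain in (H1), with $R=4$.
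- Take $\Lambda>\chi(y/\lambda)^2$ for all $|y|\le1$, and so large that $\Theta(\zeta,\lambda A(\zeta,Y))\le0$ on $[-4,4]^m$ for every satisfying $Y$. This is possible by (13), because $\chi(A(\cdot,Y))$ is $2^{O(D)}$-Lipschitz and vanishes at the nodes.
- Let $\Lambda_1\ge1$ bound $|\Theta|$ on the complex domain, and also the supremum norm of the gradient of the functional $v\mapsto\Theta(z(1),y(1))$.
- Take $\mu\le10^{-6}\Lambda_1^{-2}$.

Now (H1) and (H2) hold with $M$ independent of $D$. To check (H3), note that the follower obtains $J_0\ge0$ by choosing $v$ equal to a node. If $\zeta\notin[-2,2]^m$, then some $|\Omega(\zeta_l)|\ge1$, and $J_0<0$. So a best response has $|\zeta|_\infty\le2$. By its first-order condition, $v(t)$ is the projection onto the control cube of a point within $\mu\Lambda_1\le1$ of $\zeta$. Hence $|v(t)|_\infty\le3$.

If the formula is satisfiable, let the leader produce a satisfying $Y$. For every $v$,

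$$J_0\le-\tfrac12\|v-\zeta\|_2^2+\mu\Lambda_1\|v-\zeta\|_2\le\tfrac12\mu^2\Lambda_1^2\le\tfrac12\,10^{-6}\mu .$$

If it is unsatisfiable, then for every $u$ some node has $|\chi(A_\nu(Y))|\ge10^{-3}$. The control $v\equiv\nu$ then gives $J_0\ge10^{-6}\mu$.

Thus computing $V$ with error $\varepsilon=10^{-7}\mu$ decides satisfiability. The game can be written down in time $D^{O(1)}$, and $\log^{n-1}(1/\varepsilon)=O(D^m)=O(k+k')$. An algorithm with the stated bound would contradict the hypothesis. ∎

## 5. Conclusion

Under standard complexity hypotheses, fixing the dimension and the horizon does not make global open-loop solutions computable in time polynomial in $1/\varepsilon$. With active control bounds, a single convex linear-quadratic game with two leaders already gives an NE-complete problem. With one leader and analytic data satisfying (H1)–(H3), quasi-polynomial work suffices. For $n\ge3$ it cannot be reduced to polynomial work unless the exponential time hypothesis fails.

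Three questions remain. The games of Theorem 3 have a large dimension, and we do not know the least possible one. The exponent for analytic games is determined only between $n-1$ and $n+1$. Theorem 1 does not cover several leaders.
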